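# ACTIVE SET METHODS FOR QPECs: A SHORT PROOF AND A CORRECTED STOPPING RULE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inverse linear complementarity problems with quadratic objectives (QPECs) can be approached by an active set method due to Scholtes. We give a short proof of the main result on this method. Looking at the largest working sets that recur, we find that an infinite run ends up at a single point, and that the active constraints there are linearly dependent. The objective need not be convex and zero steps are allowed. We also show that the original stopping rule can accept a point which is not B-stationary. Once the rule is corrected, the method, started with a feasible point and a linearly independent working set, finds a B-stationary point or an unbounded ray in finitely many steps, provided the linear independence constraint qualification holds at all critical points.

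**Keywords.** Active Set Method, B-Stationarity, Finite Termination, Inverse Complementarity Problem, Mathematical Program with Equilibrium Constraints

## 1 Introduction

Fitting an equilibrium model to observations leads to an optimization problem with complementarity constraints, cf. [6]. If the constraints are affine and the misfit is quadratic, then the feasible set is a finite union of polyhedra and the tools of quadratic programming are close at hand. Scholtes [11] adapted the active set method of Fletcher [3] to such problems. His main result, Proposition 4 of [11], makes five assertions. The subproblems have independent constraints, the iterates are feasible and descend, the answer given on termination is correct, an infinite sequence of iterates becomes constant, and the method leaves every point that satisfies the linear independence constraint qualification (LICQ) and is not B-stationary.

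The difficulty lies in the last two assertions, because steps may have length zero. The usual termination argument for active set methods assumes such steps away, e.g. [7, Section 16.5], [9, Section 3.1.4]. Later work on complementarity constraints includes an $\epsilon$-active set method, which is finite for quadratic objectives and $\epsilon=0$ under a uniform LICQ [4], an active set method for strongly M-stationary points [1], and methods that use combinatorial subproblems or random branches [5, 8]. These results concern other algorithms, and the proof in [11] is the only one we know for the method considered here.

That proof treats the two assertions separately. For the first, it bounds the number of consecutive additions of constraints and then counts subproblems. For the second, it bounds the additions again, appeals to the multiplier characterization of B-stationarity under LICQ, and follows a removed constraint through a string of zero steps of unknown length until its return yields a contradiction.

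Our purpose is to replace both arguments by one choice: we look at the iterations whose working sets have the largest size that occurs infinitely often. Late in the run nothing can be added at these iterations. This forces the iterates to become constant, and three consecutive working sets then display a linear dependence among the active constraints. No constraint has to be tracked, and no characterization of B-stationarity is needed.

Two ingredients are taken over from [11]: the stationary points of a subproblem share one objective value, and a descent direction moves to the feasible side of a constraint that has just been removed. The latter is classical, cf. [7, Theorem 16.5]. Extremal choices within a cycle are familiar from Bland's analysis of the simplex method [2], but we have not seen the present one in the literature.

The result cannot be proved exactly as printed. Its third and fifth assertions are false, because the stopping rule may overlook an active constraint. The fifth must moreover count the discovery of an unbounded ray as leaving the current point. With this reading, we prove all five assertions under the original hypotheses for the method with a corrected stopping rule. For the unmodified method we prove the first, second and fourth for all runs, and the other two for all runs that do not end in a false claim of B-stationarity.

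The next section presents the counterexample and Section 3 fixes the terminology. Section 4 contains the method and the results. We return to the example in Section 5 and mention some extensions in Section 6. The proofs, which use only linear algebra, are in the appendix.

## 2 Premature termination: A motivating example

Consider the strictly convex objective and single complementarity constraint in

$$
\begin{array}{ll}
\min & \frac12 (z_1-1)^2+\frac12 z_2^2\\
s.t. & \min\{z_1,z_2\}=0 .
\end{array}
\tag{1}
$$

LICQ holds at every feasible point. Start the method of [11] at $(0,1)$, with the only active constraint $z_1=0$ imposed as an equation. The minimizer on this line is the origin, which is reached by a full step. The constraint $z_2\ge0$ becomes active, but it does not shorten the step and is therefore not added to the list of equations.

At the origin the multiplier of $z_1=0$ is $-1$. The stopping rule of [11] inspects the multipliers of a complementary pair only if *both* members are on the list. It therefore finds nothing wrong and declares the origin B-stationary. However, the objective has slope $-1$ along the feasible ray $(t,0)$, $t\geq 0$. This contradicts statements 3 and 5 of [11, Proposition 4].

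Adding constraints in the case of a tie would not be a sufficient remedy, since the hypotheses also allow us to start at the origin with the same list. The stopping rule itself has to look at all active constraints.

## 3 Inverse linear complementarity problems

We study the QPEC

$$
\begin{array}{ll}
\min & f(z)=q^\top z+\frac12 z^\top Qz\\
s.t. & Az\le a\\
& Bz=b\\
& \min\{Cz-c,\,Dz-d\}=0,
\end{array}
\tag{2}
$$

where the minimum is taken componentwise and $Q$ is symmetric, but possibly indefinite. It is convenient to list the components of $a-Az$, $Bz-b$, $Cz-c$ and $Dz-d$ as a single family of affine functions $h_i$, with gradients $v_i$. Let $E$ be the set of indices that belong to $B$. Corresponding rows of $C$ and $D$ form a *pair*, and each is the *partner* of the other. Thus $z$ is feasible if all $h_i(z)$ are nonnegative and if $h_i(z)=0$ for all $i\in E$ and for at least one member of each pair.

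### 3.1 Pieces and stationarity

Select one member of each pair. Minimizing $f$ subject to $h_i=0$ for the selected indices and those in $E$, and $h_i\geq0$ for the others, is a quadratic program called a *piece* of (2). A feasible point is *B-stationary* if it satisfies the Karush-Kuhn-Tucker conditions of every piece for which it is feasible, cf. [10, 11].

An index $i$ is *active* at $z$ if $h_i(z)=0$. A feasible point $z$ is *critical* if $\nabla f(z)$ is a linear combination of the active gradients $v_i$. *LICQ* holds at $z$ if the active gradients are linearly independent.

### 3.2 Working sets

A *working set* at a feasible point $z$ is a set $W$ of active indices which contains $E$, meets every pair, and has linearly independent gradients. It combines $E$ with the three index sets $L,I,J$ of [11]. The three hypotheses of Proposition 4 there say precisely that the method is started with a working set at a feasible point.

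The subproblem associated with $W$ is

$$
\begin{array}{ll}
\min & f(\zeta)\\
s.t. & h_i(\zeta)=0,\quad i\in W .
\end{array}
\tag{3}
$$

A feasible point $z$ of (3) is *stationary for $W$* if

$$
\nabla f(z)=\sum_{i\in W}\lambda_i v_i
\tag{4}
$$

for some multipliers $\lambda_i$, which are then unique. In this situation we use two further terms.

- An index $p\in W\setminus E$ is *removable* if $\lambda_p<0$ and $p$ either has no partner or has its partner in $W$.
- An index $j\notin W$ is *overlooked* if it is active and has a partner with a negative multiplier.

## 4 An active set method for QPECs

Iteration $k$ begins with a feasible point $z^k$ and a working set $W^k$ at $z^k$. The point and the set are carried over to the next iteration unless a change is specified.

1. Suppose $z^k$ is stationary for $W^k$.

   (a) If no index is removable or overlooked, terminate and report that $z^k$ is B-stationary.

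   (b) If there are removable indices, remove one of them from $W^k$.

   (c) Otherwise add to $W^k$ an overlooked index whose gradient lies outside the span of the $v_i$, $i\in W^k$. If there is none, change nothing. The iteration then repeats for ever and we say that the method *stalls*.

2. Suppose $z^k$ is not stationary for $W^k$. Choose a direction $s$ with $v_i^\top s=0$ for all $i\in W^k$ in one of two ways.

   (a) Take $s=\zeta-z^k$, where $\zeta$ is stationary for $W^k$ and $f(\zeta)<f(z^k)$, and set $\bar\alpha=1$.

   (b) Take $s$ such that $f(z^k+ts)$, $t\ge0$, decreases monotonically to $-\infty$, and set $\bar\alpha=\infty$.

   Let $\alpha$ be the minimum of $\bar\alpha$ and the ratios $h_j(z^k)/(-v_j^\top s)$ over all $j$ with $v_j^\top s<0$. If $\alpha=\infty$, terminate and report that there is no optimal solution. Otherwise set $z^{k+1}=z^k+\alpha s$. If $\alpha<\bar\alpha$, add to $W^k$ one index $j$ whose ratio equals $\alpha$. If $\alpha=\bar\alpha=1$, we speak of a *full step*.

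The only departure from [11] is step (1c), where the *original method* terminates and reports B-stationarity. The test in step (1a) is the strong stationarity condition of [10], which also appears in [11, Proposition 1].

We first record that step 2 can always be carried out. This is Lemma 3 of [11], and we prove it again to keep the paper self-contained.

**Lemma 1** *If $W$ is a working set at $z$ and $z$ is not stationary for $W$, then a direction of type (2a) or (2b) exists.*

The main result follows. Its statements are numbered as in [11, Proposition 4], and the fourth is stronger than its counterpart there.

**Proposition 2** *Let the method, including step (1c), be started with a feasible point $z^0$ of (2) and a working set $W^0$ at $z^0$. Whatever choices are made, the following statements hold:*

1. *Each $W^k$ is a working set at $z^k$. In particular, all subproblems have linearly independent constraints.*
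2. *Each $z^k$ is feasible, and $z^{k+1}\ne z^k$ implies $f(z^{k+1})<f(z^k)$.*
3. *Termination in step 1 occurs at a B-stationary point. On termination in step 2, $f$ tends to $-\infty$ along a feasible ray from the last iterate.*
4. *In an infinite run, all but finitely many $z^k$ are equal to one critical point, and LICQ fails at this point.*
5. *If $z^k$ satisfies LICQ and is not B-stationary, then the method leaves $z^k$: either a later iterate differs from $z^k$, or the method terminates with a feasible ray from $z^k$ along which $f$ tends to $-\infty$.*

If LICQ holds at all critical points, the method therefore terminates with a correct answer. The second alternative in statement 5 is not mentioned in [11], but it is needed. For the objective $-z_1$, the constraint of (1) and $z^0=(1,0)$, the method reports unboundedness at once and there is no later iterate.

For the original method, false stops like the one in Section 2 are the only exception.

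**Corollary 3** *Let the original method be started as in Proposition 2. Statements 1, 2 and 4 hold for every run. Statements 3 and 5 hold for every run except those that terminate in step 1 at a point which is not B-stationary. Such a termination can occur only in the presence of an overlooked index.*

## 5 The example revisited

In problem (1), write $h_1(z)=z_1$ and $h_2(z)=z_2$. At the origin with $W=\{1\}$, the index 2 is overlooked and step (1c) adds it. Now the index 1 is removable. After its removal a full step leads to the global minimizer $(1,0)$, where the method terminates.

A stall signals that LICQ fails, and an implementation would stop with that message. One may ask whether a better version of step (1c) could avoid stalls altogether. To see that it cannot, append the equation $h_3(z)=z_2=0$ to (1). The origin is still not B-stationary, and $(1,0)$ is still optimal. The only working set at the origin is now $\{1,3\}$, and its subproblem has no other feasible point. A method that maintains working sets and moves within their subproblems can thus neither leave the origin nor truthfully make either of the two reports.

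## 6 Conclusions and extensions

The working sets of largest recurring size give both the eventual constancy of the iterates and the failure of LICQ in an infinite run. The proof also shows what such a run looks like. Unless it stalls, it eventually alternates between removing one index and adding a different one, like a cycling simplex method.

Little is required of the objective. We use only that step 2 has a direction along which every admissible positive step lowers $f$, and that the stationary points of each subproblem have a common value. Proposition 2 therefore remains true for a differentiable convex objective which attains its minimum in every subproblem (3), if step (2a) is always used.

## 7 Appendix: Proofs of propositions

**Lemma 1** *If $W$ is a working set at $z$ and $z$ is not stationary for $W$, then a direction of type (2a) or (2b) exists.*

**Proof.** Let the columns of $Z$ be a basis of $\{s\mid v_i^\top s=0,\ i\in W\}$. Then

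$$
f(z+Zu)=f(z)+g^\top u+\tfrac12u^\top Hu
$$

with $H=Z^\top QZ$ and $g=Z^\top\nabla f(z)\neq0$. If $u^\top Hu<0$ for some $u$, choose the sign of $u$ so that $g^\top u\le0$. Then $Zu$ is of type (2b).

Otherwise $H$ is positive semidefinite. Write $-g=Hu+w$ with $Hw=0$. If $w\ne0$, then $f(z+tZw)=f(z)-t\|w\|^2$ and $Zw$ is of type (2b). If $w=0$, then $z+Zu$ is stationary for $W$. Its value $f(z)-\frac12u^\top Hu$ is less than $f(z)$ because $Hu\ne0$, so $Zu$ is of type (2a). □

**Proposition 2** *Let the method, including step (1c), be started with a feasible point $z^0$ of (2) and a working set $W^0$ at $z^0$. Whatever choices are made, the following statements hold:*

1. *Each $W^k$ is a working set at $z^k$. In particular, all subproblems have linearly independent constraints.*
2. *Each $z^k$ is feasible, and $z^{k+1}\ne z^k$ implies $f(z^{k+1})<f(z^k)$.*
3. *Termination in step 1 occurs at a B-stationary point. On termination in step 2, $f$ tends to $-\infty$ along a feasible ray from the last iterate.*
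4. *In an infinite run, all but finitely many $z^k$ are equal to one critical point, and LICQ fails at this point.*
5. *If $z^k$ satisfies LICQ and is not B-stationary, then the method leaves $z^k$: either a later iterate differs from $z^k$, or the method terminates with a feasible ray from $z^k$ along which $f$ tends to $-\infty$.*

**Proof.** *Statements 1 and 2.* Step 1 keeps the point and, by construction, turns a working set into a working set. In step 2, for $0\le t\le\alpha$, the constraints in $W^k$ vanish at $z^k+ts$ and the others are nonnegative, so these points are feasible. An added index is active at $z^{k+1}$. Its gradient is independent of the previous ones, since they are orthogonal to $s$ and it is not.

The function $\varphi(t)=f(z^k+ts)$ decreases strictly for $0\le t\le\bar\alpha$. In case (2a) this holds because $\varphi'(1)=0$ gives $\varphi(t)=\varphi(1)+(1-t)^2(\varphi(0)-\varphi(1))$. In case (2b), $\varphi$ is a nonconstant polynomial which is monotone for $t\geq 0$. This proves descent and also shows that $\nabla f(z^k)^\top s\le0$.

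*Statement 3.* If $\alpha=\infty$, then the whole ray is feasible, as just shown. In step (1a), any $p\in W^k\setminus E$ with $\lambda_p<0$ has an inactive partner, so $h_p=0$ is an equation of every piece for which $z^k$ is feasible. The multipliers in (4), extended by zeros, are therefore Karush-Kuhn-Tucker multipliers for all these pieces.

*Statement 4.* In a stall the point is critical and an active gradient outside $W^k$ depends on those in $W^k$, so the claim holds. In any other infinite run, each iteration is a removal, an addition, or a full step.

Let $m=\limsup|W^k|$, and discard finitely many iterations so that $|W^k|\le m$ throughout. Call iteration $k$ a *peak* if $|W^k|=m$. There are infinitely many peaks, and nothing is added at a peak. A peak is therefore either a removal, or a full step followed by a peak that is a removal. Hence some set is the working set at infinitely many removals. The corresponding iterates are all stationary for this set. They have the same objective value, since the derivative of $f$ along the segment between two of them is affine and vanishes at both ends. By statement 2, $z^k$ equals a fixed critical point $z$ from the first of these iterations onwards. From then on there are no full steps, so *$z$ is stationary at every peak*.

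Take such a peak, with working set $W$, multipliers $\lambda_i$ and removed index $p$. As $\lambda_p\neq0$ and the gradients in $W$ are independent, $z$ is not stationary for $W\setminus\{p\}$. The next iteration thus chooses a direction $s$ and adds an index $j$ with $v_j^\top s<0$. By (4),

$$
0\ \ge\ \nabla f(z)^\top s\ =\ \lambda_p\,v_p^\top s ,
$$

so $v_p^\top s\ge0$ and $j\ne p$. We have now arrived at another peak, so $z$ is stationary for $(W\setminus\{p\})\cup\{j\}$. Thus $\nabla f(z)$ has two representations by active gradients, one which involves $v_p$ and one which does not. Hence LICQ fails at $z$.

*Statement 5.* If no later iterate differs from $z^k$, then the run is finite by statement 4. By statement 3 it ends with the required ray. □

**Corollary 3** *Let the original method be started as in Proposition 2. Statements 1, 2 and 4 hold for every run. Statements 3 and 5 hold for every run except those that terminate in step 1 at a point which is not B-stationary. Such a termination can occur only in the presence of an overlooked index.*

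**Proof.** A run of the original method is a run of the corrected method, cut off if it reaches step (1c). This gives statements 1, 2 and 4. It also shows that statement 3 can fail only at such a cut, where an overlooked index is present, and only if the last point is not B-stationary. Statement 5 was deduced from statements 3 and 4 alone. □
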